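\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Bsrc}{B_{\mathrm{src}}}
\newcommand{\bcmp}{b_{\mathrm{cmp}}}
\newcommand{\ve}{\varepsilon}

\title{A Short Convergence Proof for Sparse Online Learning\\ of the Koopman Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse stochastic operator gradient descent estimates the Koopman operator of a Markov process from one trajectory, in a reproducing kernel Hilbert space that need not be invariant under the dynamics. The main theorem of Hou, Sanjari, Dahlin, Koppel and Bose bounds its mean-square error in finite time. We give a short, self-contained proof of that theorem. We take the squared distance from the iterate to a target displaced by the gradient noise still to come, and subtract the squared displacement. Expanding two squares gives a one-step descent inequality for this quantity. The Markov dependence enters through one lemma about a fixed function of consecutive states. The proof covers every step-size sequence and initial law that the theorem allows and yields its stated constants. It also gives a smaller bound, in which the mixing time does not grow as the step-size shrinks.
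\end{abstract}

\noindent\textbf{Key words.} Koopman operator, Reproducing kernel Hilbert space, Conditional mean embedding, Stochastic approximation, Markovian sampling

\section{Introduction}\label{sec.intro}

Koopman \cite{koopman} proposed to study a dynamical system through the evolution of its observables. For a Markov process on $\Xset\subseteq\mathbb{R}^d$ with transition kernel $P$, one step of this evolution is the linear operator
\begin{equation}\label{eq.K}
(Kg)(x)=\int g(x^+)\,P(dx^+|x).
\end{equation}
When $g$ ranges over a reproducing kernel Hilbert space (RKHS), estimating $K$ amounts to a least-squares problem for a conditional mean embedding (CME) \cite{song,grunewalder}. Batch estimators have been analyzed with independent samples in \cite{li} and with trajectory data in \cite{kachaiev}.

Hou, Sanjari, Dahlin, Koppel and Bose \cite{hou} solve the regularized problem online. They run stochastic operator gradient descent (SOGD) along a trajectory and discard the samples that add little to the estimate. Their main result \cite[Theorem 6.5]{hou} bounds the mean-square error of the last iterate, even when $K$ maps the RKHS outside itself. In this paper, we give a simpler proof of that result.

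The difficulty is that the current iterate and the current sample are dependent. The usual remedy is to condition on the iterate from one mixing time earlier \cite{bhandari,srikant}; see \cite{chen} for a recent survey. The proof in \cite{hou} takes this route. It bounds the iterates uniformly, controls their movement over a mixing window by a Gr\"onwall argument, and splits the drift into four terms, one of which splits into three more. The simplest version of this argument known to us is Mitra's \cite{mitra}, for a constant step-size and no sparsification. It still needs a window estimate, a four-term split and an induction for stability. A second remedy solves a Poisson equation at every value of the iterate \cite{benveniste}. It saves a logarithmic factor \cite{agrawal}, but one must then track how the solution and the step-size vary in time.

A third approach subtracts accumulated noise from the iterate; Chandak \cite{chandak} gives an elementary analysis of this kind for martingale noise. The work closest to ours is that of Even \cite[Theorem 3]{even}, who extends an argument of \cite{mishchenko} to Markov sampling. He compares the iterate with the optimum displaced by $S_t$, the weighted sum of the future gradient noise at the optimum, and the noise cancels from the recursion. His estimate then pays for $\|S_t\|^2$ at every step. As he notes, the resulting bound loses a condition number, so it does not recover the theorem of \cite{hou}. Noise at the optimum is also the starting point of \cite{roy}, which studies unsparsified iterations in Hilbert spaces with polynomially decaying step-sizes.

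We keep Even's displaced target and change the quantity that is tracked. With $\Delta_t$ the error of the iterate, we use
\begin{equation}\label{eq.V}
V_t:=\|\Delta_t-S_t\|^2-\|S_t\|^2=\langle\Delta_t-2S_t,\Delta_t\rangle .
\end{equation}
The future noise now appears only linearly, paired with terms that are known after the current step. It therefore suffices to bound a covariance. In expectation, \eqref{eq.V} is a perturbed Lyapunov function in the sense of Kushner \cite{kushner}, with the noise evaluated at the optimum instead of at the iterate. Neither the displacement nor the idea of perturbing a Lyapunov function is ours. Our observation is that their combination proves the theorem in a few lines.

\subsection{Our Contributions}
\begin{itemize}
\item We prove \cite[Theorem 6.5]{hou}, restated as Theorem \ref{thm.main}, from a covariance bound, a one-step inequality and an elementary comparison of norms. The proof needs no delayed iterate, no bound on the iterates that is uniform in time, and no Poisson equation. It invokes no result of \cite{hou}.
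\item The same argument gives a smaller bound under a weaker step-size condition, for arbitrary sparsification budgets (Theorem \ref{thm.sharp}).
\item As a by-product, we obtain the almost sure convergence in \cite[Theorem 6.2]{hou} without its summability hypotheses on the conditional bias and second moment of the gradients (Theorem \ref{thm.as}).
\end{itemize}

\section{RKHS Preliminaries}\label{sec.rkhs}

Let $\Hcal$ be a separable real RKHS on $\Xset$ with kernel $\kappa$ and feature map $\phi(x)=\kappa(\cdot,x)$, so that $g(x)=\langle g,\phi(x)\rangle_\Hcal$ for $g\in\Hcal$. The four numbered assumptions in this paper are those of \cite{hou}.

\begin{assumption}\label{a.kernel}
The kernel is measurable, and there is $B_\infty\in(0,\infty)$ with $\kappa(x,x)\le B_\infty$ for every $x$.
\end{assumption}

Unadorned symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Hilbert space $\HS(\Hcal,\Hcal)$ of Hilbert--Schmidt operators. The rank-one operator $f\otimes g$ sends $h$ to $\langle h,g\rangle_\Hcal f$. We use the elementary rules
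\begin{gather*}
\|f\otimes g\|=\|f\|_\Hcal\|g\|_\Hcal,\qquad U(f\otimes g)=(Uf)\otimes g,\\
\langle U,f\otimes g\rangle=\langle Ug,f\rangle_\Hcal,\qquad \|UA\|\le\|U\|\,\|A\|_{\mathrm{op}} .
\end{gather*}
For a random element $Y$ of a Hilbert space, $\|Y\|_2$ denotes the root mean square of its norm.

Let $\pi$ be a probability measure on $\Xset$, and let $J:\Hcal\to L_2(\pi)$ send $g$ to its equivalence class $[g]$. Then $J^*u=\int u\phi\,d\pi$, and the squared Hilbert--Schmidt norm of $J$ is $\int\kappa(x,x)\,d\pi\le B_\infty$. Hence $T:=JJ^*$ is compact and positive. Its nonzero eigenvalues satisfy $\sigma_i\le B_\infty$, and the corresponding eigenvectors $e_i$ can be chosen to form an orthonormal basis of the closure of the range of $J$. For $\beta\in(0,1)$, the intermediate space $[\Hcal]^\beta$ of \cite{steinwart} consists of the sums $u=\sum_i c_ie_i$ with
\[
\|u\|_{[\Hcal]^\beta}^2:=\sum_i\sigma_i^{-\beta}c_i^2<\infty .
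\]
We abbreviate the norm of $\HS(\Hcal,[\Hcal]^\beta)$ by $\|\cdot\|_\beta$.

\section{Sparse Online Learning Algorithm}\label{sec.alg}

\subsection{The Regularized CME Learning Problem}
Let $\pi$ be invariant for $P$, and let $\E_\rho$ denote expectation when $(X,X^+)$ has law $\rho(dx,dx^+)=\pi(dx)P(dx^+|x)$. Put $C_{XX}=\E_\rho[\phi(X)\otimes\phi(X)]$ and $C_{X^+X}=\E_\rho[\phi(X^+)\otimes\phi(X)]$. For $\lambda>0$, the risk
\[
R_\lambda(U)=\tfrac12\E_\rho\|U\phi(X)-\phi(X^+)\|_\Hcal^2+\tfrac\lambda2\|U\|^2
\]
is a convex quadratic with gradient $U(C_{XX}+\lambda\id)-C_{X^+X}$. It is therefore minimized at $U_\lambda:=C_{X^+X}(C_{XX}+\lambda\id)^{-1}$. From $R_\lambda(U_\lambda)\le R_\lambda(0)$ and $\|C_{X^+X}\|\le B_\infty$, we get the standard bounds
\begin{equation}\label{eq.risk}
\E_\rho\|U_\lambda\phi(X)-\phi(X^+)\|_\Hcal^2+\lambda\|U_\lambda\|^2\le B_\infty,
\qquad \|U_\lambda\|\le B_\infty/\lambda .
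\end{equation}

\subsection{Stochastic Operator Gradient Descent with Online Sparsification}
Let $X_0,X_1,\dots$ be a Markov chain with kernel $P$ and an arbitrary initial law. Write $\Fcal_t=\sigma(X_0,\dots,X_t)$ and
\[
\phi_t:=\phi(X_t),\qquad A_t:=\phi_t\otimes\phi_t+\lambda\id,\qquad L:=B_\infty+\lambda,
\]
so that $\lambda\id\preceq A_t\preceq L\,\id$. The algorithm of \cite{hou} takes deterministic step-sizes $\eta_t$ and budgets $\ve_t\ge0$, and starts from $U_0=0$. At time $t$, it computes
\begin{equation}\label{eq.sogd}
\widetilde U_{t+1}=U_t-\eta_t\left(U_tA_t-\phi_{t+1}\otimes\phi_t\right).
\end{equation}
It then projects $\widetilde U_{t+1}$ orthogonally onto the span of the tensors $\phi_{i+1}\otimes\phi_j$, where $i$ and $j$ index the samples stored so far. If the projection lies within $\ve_t$ of $\widetilde U_{t+1}$, it becomes $U_{t+1}$. Otherwise, the sample $(X_t,X_{t+1})$ is stored and $U_{t+1}=\widetilde U_{t+1}$. In either case, $U_{t+1}$ is $\Fcal_{t+1}$-measurable, and $E_t:=U_{t+1}-\widetilde U_{t+1}$ satisfies
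\begin{equation}\label{eq.sparse}
\|E_t\|\le\ve_t,\qquad \|U_{t+1}\|\le\|\widetilde U_{t+1}\| .
\end{equation}
We use nothing else about sparsification. Each $U_t$ is a bounded random variable, so all expectations below are finite. The Koopman estimate is $K_t:=U_t^*$, and $[K_t]:=JK_t$. Likewise, $K_\lambda:=U_\lambda^*$ and $[K_\lambda]:=JK_\lambda$.

\section{Convergence Analysis with Trajectory-Based Sampling}\label{sec.conv}

We regard $K$ as a map from $\Hcal$ to $L_2(\pi)$ and require the following regularity.

\begin{assumption}\label{a.src}
There are $\beta\in(0,1)$ and $\Bsrc<\infty$ such that $K\in\HS(\Hcal,[\Hcal]^\beta)$ and $\|K\|_\beta\le\Bsrc$.
\end{assumption}

Our first lemma reduces the problem to the error $\Delta_t:=U_t-U_\lambda$. This reduction is \cite[Lemma 6.1]{hou}, where it is derived from \cite{li}. Appendix \ref{pf.norm} proves it directly.

\begin{lemma}\label{lem.norm}
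Let Assumptions \ref{a.kernel} and \ref{a.src} hold. Then $\|[K_t]-[K_\lambda]\|_\beta^2\le B_\infty^{1-\beta}\|\Delta_t\|^2$ and $\|[K_\lambda]-K\|_\beta\le\Bsrc$. Consequently,
\[
\|[K_t]-K\|_\beta^2\le2B_\infty^{1-\beta}\|\Delta_t\|^2+2\Bsrc^2 .
\]
\end{lemma}

The remaining assumptions concern the step-sizes and the chain. We use the convention $\|\mu-\nu\|_\TV=\sup_A|\mu(A)-\nu(A)|$.

\begin{assumption}\label{a.step}
For every $t\ge0$, (a) $0<\eta_{t+1}\le\eta_t<1/\lambda$, and (b) $\ve_t\le\bcmp\eta_t^2$, where $\bcmp>0$ is a constant.
\end{assumption}

\begin{assumption}\label{a.mix}
There are $R>0$ and $\gamma\in(0,1)$ such that $\|P^t(\cdot|x)-\pi\|_\TV\le R\gamma^t$ for every $x$ and $t$.
\end{assumption}

The sample gradient in \eqref{eq.sogd} equals $\Delta_tA_t+\xi_t$, where
\[
\xi_t:=U_\lambda A_t-\phi_{t+1}\otimes\phi_t
\]
is the sample gradient at the optimum. This is a fixed function of $(X_t,X_{t+1})$ and does not involve the iterates. Following \cite{even}, fix a horizon $n$ and put $S_t:=\sum_{k=t}^{n-1}\eta_k\xi_k$ for $t\le n$. Since $S_t=\eta_t\xi_t+S_{t+1}$, the noise cancels from \eqref{eq.sogd}:
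\begin{equation}\label{eq.cancel}
\widetilde U_{t+1}-U_\lambda-S_{t+1}=\Delta_t-S_t-\eta_t\Delta_tA_t,\qquad t<n .
\end{equation}

\subsection{Asymptotic Convergence}
With $n=\infty$, identity \eqref{eq.cancel} leads to the following result. It is proved in Appendix \ref{pf.as} and plays no part in the finite-time analysis.

\begin{theorem}\label{thm.as}
Let Assumptions \ref{a.kernel}--\ref{a.mix} hold, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then, almost surely, $\|\Delta_t\|\to0$ and $\lim_t\|[K_t]-K\|_\beta=\|[K_\lambda]-K\|_\beta\le\Bsrc$.
\end{theorem}

\subsection{Finite-Time Convergence Analysis}
Write $\eta_{s,r}:=\sum_{k=\max\{s,0\}}^{r}\eta_k$ and $\Psi(r,s):=\prod_{j=s}^r(1-\lambda\eta_j)$, with empty products equal to one. We work with a single integer $m\ge1$ such that
\begin{gather}
\sup_x\|P^m(\cdot|x)-\pi\|_\TV\le\delta:=\frac{\lambda}{32L},\label{eq.m1}\\
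\eta_{0,m-1}\le\frac1{4L}.\label{eq.m2}
\end{gather}
The next lemma is the only place where the finite-time analysis uses the Markov property. See Appendix \ref{pf.cov} for its proof.

\begin{lemma}[Covariance Bound]\label{lem.cov}
Let Assumption \ref{a.kernel} and \eqref{eq.m1} hold, and let $t\ge m$. Then $\|\xi_t\|_2\le\frac54B_\infty$, and every bounded $\Fcal_{t+1}$-measurable $Y$ with values in $\HS(\Hcal,\Hcal)$ satisfies
\[
\sum_{k\ge t}\left|\E\langle Y,\xi_k\rangle\right|\le3mB_\infty\|Y\|_2 .
\]
\end{lemma}

We now bound the drift of $V_t$, defined in \eqref{eq.V}. The proof is in Appendix \ref{pf.step}.

\begin{lemma}[One-Step Descent]\label{lem.step}
Let Assumptions \ref{a.kernel} and \ref{a.step}(a) hold, together with \eqref{eq.m1} and \eqref{eq.m2}. Then, for $m\le t<n$,
\[
\E V_{t+1}\le(1-\lambda\eta_t)\,\E V_t+10mB_\infty^2\eta_t^2+4\ve_tB_\infty/\lambda .
\]
\end{lemma}

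At the horizon, $S_n=0$ and $V_n=\|\Delta_n\|^2$. Iterating Lemma \ref{lem.step} therefore bounds the error itself; see Appendix \ref{pf.sharp}.

\begin{theorem}\label{thm.sharp}
Under the hypotheses of Lemma \ref{lem.step}, for every $n\ge m$,
\[
\E\|\Delta_n\|^2\le\frac{4B_\infty^2}{\lambda^2}\Psi(n-1,m)
+\sum_{i=m}^{n-1}\Psi(n-1,i+1)\left(10mB_\infty^2\eta_i^2+\frac{4\ve_iB_\infty}{\lambda}\right).
\]
\end{theorem}

To state the main theorem of \cite{hou}, take any $B_\ve\ge\bcmp\eta_0$ and define
\begin{gather*}
B:=B_\infty+\lambda+B_\ve,\qquad \check B:=98B^2+32B,\\
\tau_t:=\min\{s\ge1:R\gamma^s\le\eta_t\},\qquad \tau_*:=\min\{t:t\ge\tau_t\}.
\end{gather*}
It follows from Lemma \ref{lem.norm} and the case $m=\tau_*$ of Theorem \ref{thm.sharp}, as we check in Appendix \ref{pf.main}.

\begin{theorem}[{\cite[Theorem 6.5]{hou}}]\label{thm.main}
Suppose that Assumptions \ref{a.kernel}--\ref{a.mix} hold and that $\eta_{t-\tau_t,t-1}\le\min\{1/(4B),\lambda/\check B\}$ whenever $t\ge\tau_t$. Then, for every $t\ge\tau_*$,
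\[
\E\|[K_t]-K\|_\beta^2\le2B_\infty^{1-\beta}\left(\frac{4B_\infty^2}{\lambda^2}\Psi(t-1,\tau_*)
+\sum_{i=\tau_*}^{t-1}\Psi(t-1,i+1)\,\Theta_1(i)\right)+2\Bsrc^2,
\]
where $\Theta_1(i):=\check B\,\eta_i\,\eta_{i-\tau_i,i-1}+4\bcmp\eta_i^2B_\infty/\lambda$.
\end{theorem}

Two points about this statement deserve comment. First, the one-step estimate \cite[Lemma 6.4]{hou} multiplies the first term of $\Theta_1$ by $(\|U_\lambda\|+1)^2$, whereas the theorem there is stated without that factor. We prove the smaller bound, as stated, and hence both versions. This is possible because Lemma \ref{lem.cov} rests on the variance of the noise, which \eqref{eq.risk} bounds uniformly in $\lambda$. Second, mixing times are positive integers here. The proof in \cite{hou} uses this convention through the inequality $\eta_t\le\eta_{t-\tau_t,t-1}$, and the theorem requires it.\footnote{Take a one-point state space with $\kappa=R=1$, $\lambda=1/4$, $\eta_t=2$ and $\ve_t=0$. Allowing $\tau_t=0$ would make the condition on $\eta_{t-\tau_t,t-1}$ vacuous, while $U_{t+1}=2-\frac32U_t$ diverges.}

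To illustrate the gain in Theorem \ref{thm.sharp}, let $m$ be the least positive integer with $R\gamma^m\le\lambda/(32L)$, and take a constant step-size $\eta\le1/(4Lm)$. Under Assumption \ref{a.step}(b), summing a geometric series gives
\[
\E\|\Delta_n\|^2\le\frac{4B_\infty^2}{\lambda^2}(1-\lambda\eta)^{n-m}
+\frac\eta\lambda\left(10mB_\infty^2+\frac{4\bcmp B_\infty}{\lambda}\right),\qquad n\ge m .
\]
Since $m$ does not depend on $\eta$, the last term is of order $\eta$. Theorem \ref{thm.main} gives $\eta\log(1/\eta)$.

\section{Discussions and Conclusions}

We have derived the finite-time guarantee for sparse SOGD from a descent inequality for the single quantity \eqref{eq.V}. Two remarks describe the scope of the argument. First, it uses that every sample loss is strongly convex, that is, $A_t\succeq\lambda\id$ along every path. Only the additive noise $\xi_t$ then has to be averaged. The longer arguments of \cite{srikant,mitra} also cover recursions that contract only on average, such as temporal-difference learning, and ours does not. Second, the term $2\Bsrc^2$ in Theorem \ref{thm.main} bounds the regularization bias and does not decay with $t$. Our improvements concern the distance to $U_\lambda$. Convergence to $K$ itself would call for a decreasing $\lambda$, which we have not studied.

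\appendix
\section{Proof of Results in Section \ref{sec.conv}}

\subsection{Proof of Lemma \ref{lem.norm}}\label{pf.norm}
The vectors $f_i:=\sigma_i^{-1/2}J^*e_i$ are orthonormal in $\Hcal$, and $\langle Jg,e_i\rangle_{L_2(\pi)}=\sigma_i^{1/2}\langle g,f_i\rangle_\Hcal$ for $g\in\Hcal$. By Bessel's inequality,
\[
\|Jg\|_{[\Hcal]^\beta}^2=\sum_i\sigma_i^{1-\beta}\langle g,f_i\rangle_\Hcal^2\le B_\infty^{1-\beta}\|g\|_\Hcal^2 .
\]
The first claim follows because $[K_t]-[K_\lambda]=J\Delta_t^*$. Next, $C_{XX}=J^*J$, and conditioning on $X$ gives
\[
(J^*J+\lambda\id)K_\lambda g=C_{X^+X}^*g=\E_\rho[g(X^+)\phi(X)]=J^*Kg .
\]
Applying $J$ yields $(T+\lambda\id)[K_\lambda]=TK$, that is, $K-[K_\lambda]=\lambda(T+\lambda\id)^{-1}K$. The operator $\lambda(T+\lambda\id)^{-1}$ multiplies $e_i$ by $\lambda/(\sigma_i+\lambda)\le1$, so it is a contraction of $[\Hcal]^\beta$. This proves the second claim. The last one follows from $(a+b)^2\le2a^2+2b^2$. \qed

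\subsection{Proof of Lemma \ref{lem.cov}}\label{pf.cov}
\emph{(Step 1)} We have $\xi_t=\xi(X_t,X_{t+1})$, where $\xi:=\zeta+\lambda U_\lambda$ and
\[
\zeta(x,x^+):=\left(U_\lambda\phi(x)-\phi(x^+)\right)\otimes\phi(x).
\]
The definition of $U_\lambda$ gives $\E_\rho\zeta=-\lambda U_\lambda$. By \eqref{eq.risk},
\[
\E_\rho\xi=0,\qquad \E_\rho\|\xi\|^2\le\E_\rho\|\zeta\|^2\le B_\infty^2,\qquad
\|\xi\|\le B_\infty(\|U_\lambda\|+2)\le M:=3B_\infty\sqrt{L/\lambda}.
\]
For $t\ge m$, the law of $X_t$ is within $\delta$ of $\pi$ in total variation. Hence the law of $(X_t,X_{t+1})$ is within $\delta$ of $\rho$, and
\[
\E\|\xi_t\|^2\le B_\infty^2+\delta M^2=\tfrac{41}{32}B_\infty^2\le\left(\tfrac54B_\infty\right)^2 .
\]
By the Cauchy--Schwarz inequality, the $m+1\le2m$ terms with $t\le k\le t+m$ contribute at most $\frac52mB_\infty\|Y\|_2$ to the sum.

\emph{(Step 2)} Let $f(x):=\int\xi(x,x^+)P(dx^+|x)$, and let $K$ act on bounded operator-valued functions by \eqref{eq.K}. It preserves $\pi$-means and does not increase the supremum norm. If $g$ has $\pi$-mean zero, then $K^mg(x)=\int g\,d(P^m(\cdot|x)-\pi)$ has norm at most $2\delta\sup\|g\|$. Since $f$ has $\pi$-mean zero,
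\begin{equation}\label{eq.decay}
\sup_x\|K^jf(x)\|\le(2\delta)^{\lfloor j/m\rfloor}M,\qquad j\ge0 .
\end{equation}
For $k=t+1+j$, the Markov property gives $\E\langle Y,\xi_k\rangle=\E\langle Y,K^jf(X_{t+1})\rangle$. As $\delta\le\frac1{32}$ and $\delta M\le\frac3{32}B_\infty$, the terms with $j\ge m$ contribute at most
\[
\frac{2\delta Mm}{1-2\delta}\|Y\|_2\le\tfrac15mB_\infty\|Y\|_2 .
\]
The claim follows from $\frac52+\frac15\le3$. \qed

\subsection{Proof of Lemma \ref{lem.step}}\label{pf.step}
The step-sizes are nonincreasing, so \eqref{eq.m2} gives $m\eta_t\le1/(4L)$ for $t\ge m$. By Lemma \ref{lem.cov}, for $m\le t\le s\le n$ and bounded $\Fcal_{t+1}$-measurable $Y$,
\begin{equation}\label{eq.h}
|\E\langle Y,S_s\rangle|\le h_t\|Y\|_2,\qquad
h_t:=3mB_\infty\eta_t\le\tfrac34\min\{1,B_\infty/\lambda\}.
\end{equation}

\emph{(Step 1)} We first treat the gradient step. Drop the subscript $t$ from $\Delta,S,A,\xi,\phi,\eta,h$. Put $r:=\Delta\phi\in\Hcal$ and $\widetilde V:=\|\widetilde U_{t+1}-U_\lambda-S_{t+1}\|^2-\|S_{t+1}\|^2$. By \eqref{eq.cancel},
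\begin{align*}
\widetilde V&=\|\Delta-S-\eta\Delta A\|^2-\|S-\eta\xi\|^2\\
&=V_t-2\eta\langle\Delta-S,\Delta A\rangle+\eta^2\|\Delta A\|^2+2\eta\langle\xi,S\rangle-\eta^2\|\xi\|^2\\
&\stackrel{(a)}{\le}V_t-\eta\langle\Delta-2S,\Delta A\rangle+2\eta\langle\xi,S\rangle\\
&\stackrel{(b)}{=}(1-\lambda\eta)V_t-\eta\|r\|_\Hcal^2+2\eta\langle r\otimes\phi+\xi,S\rangle .
\end{align*}
In (a), $0\preceq\eta A\preceq\id$ gives $\eta\|\Delta A\|^2\le\langle\Delta,\Delta A\rangle$. In (b), we substitute $\Delta A=\lambda\Delta+r\otimes\phi$ and use $\langle\Delta-2S,\Delta\rangle=V_t$ and $\langle\Delta,r\otimes\phi\rangle=\|r\|_\Hcal^2$.

The operator $r\otimes\phi+\xi$ is $\Fcal_{t+1}$-measurable, and $\|r\otimes\phi+\xi\|_2\le\sqrt{B_\infty}\|r\|_2+\frac54B_\infty$. Applying \eqref{eq.h} and then $2ab-a^2\le b^2$, we obtain
\begin{align*}
\E\widetilde V-(1-\lambda\eta)\E V_t
&\le\eta\left(-\|r\|_2^2+2h\sqrt{B_\infty}\|r\|_2+\tfrac52hB_\infty\right)\\
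&\le\eta hB_\infty\left(h+\tfrac52\right)\le10mB_\infty^2\eta^2 .
\end{align*}

\emph{(Step 2)} For the sparsification step, \eqref{eq.sparse} gives
\[
V_{t+1}-\widetilde V=\|U_{t+1}\|^2-\|\widetilde U_{t+1}\|^2-2\langle E_t,U_\lambda+S_{t+1}\rangle
\le-2\langle E_t,U_\lambda+S_{t+1}\rangle .
\]
Since $E_t$ is $\Fcal_{t+1}$-measurable, \eqref{eq.risk} and \eqref{eq.h} bound the expectation of the right side by $2\ve_t(B_\infty/\lambda+h)\le4\ve_tB_\infty/\lambda$. Adding the two steps proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm.sharp}}\label{pf.sharp}
By \eqref{eq.m2}, $0\preceq\id-\eta_kA_k\preceq\id$ for every $k$. Thus \eqref{eq.sogd} and \eqref{eq.sparse} give $\|U_{k+1}\|\le\|U_k\|+\eta_kB_\infty$, and hence $\|\Delta_m\|\le B_\infty/(4L)+\|U_\lambda\|\le\frac54B_\infty/\lambda$. With \eqref{eq.h},
\[
\E V_m=\E\|\Delta_m\|^2-2\E\langle\Delta_m,S_m\rangle
\le\left(\frac{25}{16}+2\cdot\frac54\cdot\frac34\right)\frac{B_\infty^2}{\lambda^2}\le\frac{4B_\infty^2}{\lambda^2}.
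\]
Now iterate Lemma \ref{lem.step} over $t=m,\dots,n-1$ and use $V_n=\|\Delta_n\|^2$. The factors $1-\lambda\eta_t$ are positive, so the sign of $\E V_t$ does not matter. \qed

\subsection{Proof of Theorem \ref{thm.main}}\label{pf.main}
Take $m=\tau_*\ge1$; if no $t$ satisfies $t\ge\tau_t$, there is nothing to prove. The sequence $\tau_t$ is nondecreasing, so the minimality of $m$ gives $m-1<\tau_{m-1}\le\tau_m\le m$. Hence $\tau_m=m$, and the hypothesis at $t=m$ yields
\[
R\gamma^m\le\eta_m\le\eta_{0,m-1}\le\min\left\{\frac1{4B},\frac{\lambda}{\check B}\right\}
\le\min\left\{\frac1{4L},\frac{\lambda}{32L}\right\}.
\]
Thus \eqref{eq.m1} and \eqref{eq.m2} hold. For $i\ge m$, the sum $\eta_{i-\tau_i,i-1}$ has $\min\{i,\tau_i\}\ge m$ terms, each at least $\eta_i$. Together with $10B_\infty^2\le\check B$ and $\ve_i\le\bcmp\eta_i^2$, this gives
\[
10mB_\infty^2\eta_i^2+4\ve_iB_\infty/\lambda\le\Theta_1(i).
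\]
Theorem \ref{thm.sharp} with $n=t$ and Lemma \ref{lem.norm} now give the stated bound. \qed

\subsection{Proof of Theorem \ref{thm.as}}\label{pf.as}
We use the classical martingale decomposition of Markov noise \cite{benveniste} and a pathwise argument in the style of \cite{kushnerclark}. Assumption \ref{a.mix} provides an $m$ satisfying \eqref{eq.m1}. By \eqref{eq.decay}, $u:=\sum_{j\ge0}K^jf$ is bounded and $u-Ku=f$. Hence $D_k:=\xi_k+u(X_{k+1})-u(X_k)$ are uniformly bounded martingale differences. The series $\sum_k\eta_kD_k$ converges almost surely, since its partial sums form an $L_2$-bounded martingale in a Hilbert space. The series $\sum_k\eta_k(u(X_k)-u(X_{k+1}))$ converges by summation by parts, since $\eta_k\downarrow0$. So, almost surely, $S_t:=\sum_{k\ge t}\eta_k\xi_k$ exists and tends to zero.

Put $W_t:=\Delta_t-S_t$. By \eqref{eq.cancel}, $W_{t+1}=W_t(\id-\eta_tA_t)-\eta_tS_tA_t+E_t$. Once $L\eta_t\le1$,
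\[
\|W_{t+1}\|\le(1-\lambda\eta_t)\|W_t\|+\eta_t\left(L\|S_t\|+\bcmp\eta_t\right).
\]
For any $c>0$, the last parenthesis is eventually at most $\lambda c$, and then $\|W_{t+1}\|-c\le(1-\lambda\eta_t)(\|W_t\|-c)$. As $\sum_t\eta_t=\infty$, we get $\limsup_t\|W_t\|\le c$. Therefore $\Delta_t=W_t+S_t\to0$, and Lemma \ref{lem.norm} gives the remaining claim. \qed

\begin{thebibliography}{99}\small

\bibitem{agrawal} S.~Agrawal, Prashanth L.~A., and S.~T. Maguluri, \emph{Markov chain variance estimation: A stochastic approximation approach}, arXiv:2409.05733, 2024.

\bibitem{benveniste} A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.

\bibitem{bhandari} J.~Bhandari, D.~Russo, and R.~Singal, \emph{A finite time analysis of temporal difference learning with linear function approximation}, in Conference on Learning Theory, 2018.

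\bibitem{chandak} S.~Chandak, \emph{Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach}, arXiv:2607.17595, 2026.

\bibitem{chen} Z.~Chen and S.~T. Maguluri, \emph{Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework}, arXiv:2605.31309, 2026.

\bibitem{even} M.~Even, \emph{Stochastic gradient descent under Markovian sampling schemes}, in International Conference on Machine Learning, 2023; arXiv:2302.14428.

\bibitem{grunewalder} S.~Gr\"unew\"alder, G.~Lever, L.~Baldassarre, S.~Patterson, A.~Gretton, and M.~Pontil, \emph{Conditional mean embeddings as regressors}, in International Conference on Machine Learning, 2012.

\bibitem{hou} B.~Hou, S.~Sanjari, N.~Dahlin, A.~Koppel, and S.~Bose, \emph{Nonparametric sparse online learning of the Koopman operator}, arXiv:2405.07432, 2024 (numbering follows the revised version).

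\bibitem{kachaiev} O.~Kachaiev, S.~Villa, and L.~Rosasco, \emph{Learning ergodic dynamical systems from a finite trajectory}, arXiv:2607.22399, 2026.

\bibitem{koopman} B.~O. Koopman, \emph{Hamiltonian systems and transformation in Hilbert space}, Proc. Natl. Acad. Sci. USA, 17 (1931), pp.~315--318.

\bibitem{kushner} H.~J. Kushner, \emph{Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory}, MIT Press, 1984.

\bibitem{kushnerclark} H.~J. Kushner and D.~S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{li} Z.~Li, D.~Meunier, M.~Mollenhauer, and A.~Gretton, \emph{Optimal rates for regularized conditional mean embedding learning}, in Advances in Neural Information Processing Systems, 2022.

\bibitem{mishchenko} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, \emph{Random reshuffling: Simple analysis with vast improvements}, in Advances in Neural Information Processing Systems, 2020.

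\bibitem{mitra} A.~Mitra, \emph{A simple finite-time analysis of TD learning with linear function approximation}, arXiv:2403.02476, 2024.

\bibitem{roy} P.~Roy and S.~Saminger-Platz, \emph{Markov chain gradient descent in Hilbert spaces}, arXiv:2410.08361, 2024.

\bibitem{song} L.~Song, J.~Huang, A.~Smola, and K.~Fukumizu, \emph{Hilbert space embeddings of conditional distributions with applications to dynamical systems}, in International Conference on Machine Learning, 2009.

\bibitem{srikant} R.~Srikant and L.~Ying, \emph{Finite-time error bounds for linear stochastic approximation and TD learning}, in Conference on Learning Theory, 2019.

\bibitem{steinwart} I.~Steinwart and C.~Scovel, \emph{Mercer's theorem on general domains: On the interaction between measures, kernels, and RKHSs}, Constr. Approx., 35 (2012), pp.~363--417.

\end{thebibliography}
\end{document}
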